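\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\m}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Short convergence proofs for sliding-mode bearing-based formation tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of two formation tracking theorems of Vu and Trinh. The followers are double integrators with bidirectional links, and the desired formation is infinitesimally bearing rigid. At least two leaders, at distinct positions, share a velocity that is bounded together with its derivative. Under the original gain conditions, all tracking errors are shown to decay exponentially. For the direct law, the proof is one summation identity used twice. For the law with estimators, in which a sign misprint must be corrected, the switching term cancels and leaves a homogeneous linear equation. No matrix inverse, finite-time stability theorem or input-to-state stability theorem is used.
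\end{abstract}

\section{Introduction}
Formation control asks a team of vehicles to hold a prescribed shape using only local information. The shape may be encoded by positions, displacements or distances \cite{Oh}, or by the directions between neighbors, called bearings. Zhao and Zelazo \cite{ZZloc} determined when the bearings and the leaders' positions fix the whole formation.

Tracking is harder when the leaders' velocity varies in time. The linear law given for this case in \cite{ZZman} uses the accelerations of neighbors. Switching feedback can replace such information by an upper bound, as Cao and Ren \cite{CaoRen} showed for consensus tracking. With bearing constraints, switching laws for single integrators appear in \cite{TrinhAhn,Nguyen}. For double integrators, Vu and Trinh \cite{VT} proposed two sliding-mode laws, one direct and one with estimators. Their analysis of the first law rests on three lemmas: positivity of a block of the bearing Laplacian, a Lyapunov estimate involving the inverse of that block, and the finite-time criterion of \cite{Bhat}. Their analysis of the second also needs convergence of the switching input to the leaders' acceleration, followed by input-to-state stability. We know of no other proof of these two theorems.

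In this paper, both theorems are proved directly from the definition of rigidity, the second with a misprint in its estimator corrected. For the first, one identity expresses both the size of the error and its rate of decrease through the sliding variable. Dividing one by the other eliminates that variable, so its dynamics are never needed. For the second, each follower is compared with its own reference signal instead of its target. The switching input then drops out, and nothing has to be proved about its limit.

Several ingredients are known. The quadratic form below and the proof of Lemma~\ref{lem} come from \cite{ZZloc}. The energy is that of \cite{VT} in other coordinates (Remark~\ref{rem}). Energy arguments for signed gradient flows go back at least to \cite{Cortes,CaoRen}, and the square root of an energy is integrated directly in, for example, \cite{Nguyen}. Viewing a second-order system as a filtered first-order one is a standard sliding-mode device \cite{RS}. The contribution here is the shorter route to the theorems.

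Section II sets up the problem, and Section III contains the proofs. Section IV gives two examples that explain the form of the statements. Section V concludes.

\emph{Notations.} The Euclidean norm, the 1-norm and the maximum norm are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Vectors $\m x_1,\ldots,\m x_n\in\mathbb R^d$ are stacked into $\m x\in\mathbb R^{dn}$. The function $\sign$ acts on each coordinate.

\section{Problem formulation}
There are $n$ agents in $\mathbb R^d$, $d\ge2$, with aligned reference frames. They are divided into leaders $\mc L$ and followers $\mc F$, which obey
\begin{equation}\label{model}
\begin{aligned}
&\dot{\m p}_i=\m v_i=\m v_c(t), && i\in\mc L,\\
&\dot{\m p}_i=\m v_i,\quad \dot{\m v}_i=\m u_i, && i\in\mc F.
\end{aligned}
\end{equation}
Let $\mc E$ be the edge set of a fixed undirected graph on the agents. Follower $i$ uses information from its whole neighbor set $\mc N_i$, and leaders use none. Edges between leaders are allowed. The bearing along an edge is $\m g_{ij}=(\m p_j-\m p_i)/\|\m p_j-\m p_i\|$. Its desired value is a constant unit vector $\m g_{ij}^*=-\m g_{ji}^*$, and
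\[
\m P_{ij}=\m P_{ji}=\m I_d-\m g_{ij}^*(\m g_{ij}^*)^\top
\]
is the orthogonal projection that annihilates $\m g_{ij}^*$.

\begin{Assumption}\label{a1}
Some configuration $\m p^*(0)$ has the bearings $\m g_{ij}^*$ and agrees with $\m p(0)$ at the leaders, at least two of which have distinct positions. It is infinitesimally bearing rigid: if $\m P_{ij}(\m x_i-\m x_j)=\m 0$ on every edge, then there are $\m a\in\mathbb R^d$ and $b\in\mathbb R$ with $\m x_i=\m a+b\,\m p_i^*(0)$ for all $i$.
\end{Assumption}

Distinctness of positions is a standing convention in \cite{ZZloc} and is implicit in \cite{VT}. If all leaders coincided, the target could be dilated about them and would not be determined.

\begin{Assumption}\label{a2}
The velocity $\m v_c$ is locally absolutely continuous, with $\|\m v_c\|\le\delta_1$ and $\|\dot{\m v}_c\|\le\delta_2$ almost everywhere.
\end{Assumption}

The target moves with the leaders: $\m p_i^*(t)=\m p_i^*(0)+\int_0^t\m v_c$. On each edge, $\m p_j^*-\m p_i^*$ is therefore a constant nonzero vector in the kernel of $\m P_{ij}$.

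\begin{Problem}
Under Assumptions \ref{a1}--\ref{a2}, show that the laws of Section III give, from every initial state and for all agents and edges,
\begin{equation}\label{goal}
\m p_i-\m p_i^*\to\m 0,\quad \m v_i-\m v_c\to\m 0,\quad \m g_{ij}\to\m g_{ij}^*.
\end{equation}
\end{Problem}

The map $\m x\mapsto\m x/\|\m x\|$ is smooth near $\m p_j^*-\m p_i^*$. Hence the first limit implies that $\m g_{ij}$ is defined for large $t$ and converges at least as fast. Only the first two limits need proof.

All errors below lie in the space
\[
X=\{\m x\in\mathbb R^{dn}:\ \m x_i=\m 0\text{ for }i\in\mc L\},
\]
on which we define
\[
\ip{\m x}{\m y}=\sum_{\{i,j\}\in\mc E}(\m x_i-\m x_j)^\top\m P_{ij}(\m y_i-\m y_j).
\]

\begin{Lemma}\label{lem}
Under Assumption \ref{a1}, this is an inner product on $X$. In particular, there is $C>0$ with $\|\m x\|_\infty\le C\ip{\m x}{\m x}^{1/2}$ for all $\m x\in X$.
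\end{Lemma}
\begin{proof}
If $\ip{\m x}{\m x}=\sum\|\m P_{ij}(\m x_i-\m x_j)\|^2$ is zero, then $\m x_i=\m a+b\,\m p_i^*(0)$. This vanishes at two distinct leader positions, so $b=0$ and $\m a=\m 0$. The constant $C$ exists because all norms on $X$ are equivalent.
\end{proof}

\section{Main results}
A \emph{solution} is a locally absolutely continuous trajectory that satisfies the equations almost everywhere, where $\sign(0)$ may take any value in $[-1,1]$. This includes all Filippov solutions, which exist for all $t\ge0$ because the right-hand sides are measurable and grow at most linearly \cite{Filippov}. The only property of the switching term that we use is $\m s^\top\sign(\m s)=\|\m s\|_1$. Relations involving derivatives hold almost everywhere.

\subsection{Control without estimators}
\subsubsection{Control law}
The first law of \cite{VT} is, for $i\in\mc F$,
\begin{align}
\m u_i&=-k_1\m v_i-k_2\sign(\m s_i),\label{u1}\\
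\m s_i&=\sum_{j\in\mc N_i}\m P_{ij}\big(\m v_i-\m v_j+k_1(\m p_i-\m p_j)\big).\label{s1}
\end{align}
We set $\m s_i=\m 0$ for $i\in\mc L$.

\subsubsection{Stability analysis}
\begin{Theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a2} hold, with $k_1>0$ and $k_2>\delta_2+k_1\delta_1$. Every solution of \eqref{model}, \eqref{u1}, \eqref{s1} satisfies \eqref{goal}, and the errors are $O(\exp(-k_1t))$.
\end{Theorem}
\begin{proof}
Put $\xi=k_2-\delta_2-k_1\delta_1>0$ and
\[
\m e=\m p-\m p^*,\quad \m w=\dot{\m e}+k_1\m e\in X,\quad r=\ip{\m w}{\m w}^{1/2}.
\]
Since $\m P_{ij}(\m p_i^*-\m p_j^*)\equiv\m 0$, each follower has $\m s_i=\sum_{j\in\mc N_i}\m P_{ij}(\m w_i-\m w_j)$. This is the coefficient of $\m y_i$ in $\ip{\m w}{\m y}$, so
\begin{equation}\label{key}
\ip{\m w}{\m y}=\m s^\top\m y\qquad\text{for all }\m y\in X.
\end{equation}
By \eqref{u1}, each follower also has
\[
\dot{\m w}_i=-k_2\sign(\m s_i)-(\dot{\m v}_c+k_1\m v_c),
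\]
where $\|\dot{\m v}_c+k_1\m v_c\|_\infty\le k_2-\xi$. Taking $\m y=\m w$ and $\m y=\dot{\m w}$ in \eqref{key} gives
\begin{equation}\label{two}
r^2\le Cr\|\m s\|_1,\qquad \frac12\frac{d}{dt}r^2\le-\xi\|\m s\|_1 .
\end{equation}
Thus the locally absolutely continuous function $r\ge0$ never increases, and $\dot r\le-\xi/C$ as long as $r>0$. Hence $\m w=\m 0$ from time $T=Cr(0)/\xi$ on. For $t\ge T$ we have $\dot{\m e}=-k_1\m e$, so $\m e_i$ and $\dot{\m e}_i=\m v_i-\m v_c$ are $O(\exp(-k_1t))$.
\end{proof}

\begin{Remark}\label{rem}
In the notation of \cite{VT}, $r^2/2$ equals the Lyapunov function $\frac12\m s_F^\top\mc B_{ff}^{-1}\m s_F$. There, the errors are multiplied by the matrix $\mc B_{ff}$, a differential equation is derived for $\m s_F$, and the multiplication is undone both in the Lyapunov function and in the conclusion. Identity \eqref{key} makes these steps unnecessary.
\end{Remark}

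\subsection{Control with estimators}
\subsubsection{Control law}
In the second law of \cite{VT}, agent $i$ keeps a reference $(\bar{\m p}_i,\bar{\m v}_i)$ and an estimate $(\hat{\m p}_i,\hat{\m v}_i)$ of its own state. For a leader, both equal $(\m p_i,\m v_c)$. A follower applies
\begin{equation}\label{u2}
\m u_i=\bar{\m u}_i+k_1(\bar{\m p}_i-\hat{\m p}_i)+k_2(\bar{\m v}_i-\hat{\m v}_i).
\end{equation}
Its reference is generated by
\begin{equation}\label{ref}
\begin{aligned}
\dot{\bar{\m p}}_i&=\bar{\m v}_i,\qquad
\dot{\bar{\m v}}_i=\bar{\m u}_i=-k_4\bar{\m v}_i-k_5\sign(\bar{\m s}_i),\\
\bar{\m s}_i&=\sum_{j\in\mc N_i}\m P_{ij}\big(\bar{\m v}_i-\bar{\m v}_j+k_4(\bar{\m p}_i-\bar{\m p}_j)\big),
\end{aligned}
\end{equation}
and its estimate by
\begin{equation}\label{est}
\begin{aligned}
\dot{\hat{\m p}}_i&=\hat{\m v}_i,\\
\dot{\hat{\m v}}_i&=\m u_i+k_3\sum_{j\in\mc N_i}\big(\hat{\m p}_j-\hat{\m p}_i-(\m p_j-\m p_i)\big)\\
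&\qquad+k_6\sum_{j\in\mc N_i}\big(\hat{\m v}_j-\hat{\m v}_i-(\m v_j-\m v_i)\big).
\end{aligned}
\end{equation}
Equation (15) of \cite{VT} adds the measured differences $\m p_j-\m p_i$ and $\m v_j-\m v_i$ instead of subtracting them. This is a misprint: the error equations (20)--(21) analyzed there are those of \eqref{est}, and the printed version fails to converge to the target in the example of Section IV.

\subsubsection{Stability analysis}
\begin{Theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a2} hold, with $k_1,\ldots,k_6>0$ and $k_5>\delta_2+k_4\delta_1$. Every solution of \eqref{model}, \eqref{u2}--\eqref{est} satisfies \eqref{goal}, with exponential convergence.
\end{Theorem}
\begin{proof}
System \eqref{ref} is the closed loop of Theorem \ref{t1} with gains $k_4,k_5$. So $\bar{\m p}-\m p^*$ and its derivative decay exponentially, and it suffices to show the same for $\m z=\m p-\bar{\m p}\in X$.

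Define $\m A:X\to X$ by $(\m A\m x)_i=\sum_{j\in\mc N_i}(\m x_i-\m x_j)$ for $i\in\mc F$. It is symmetric for the Euclidean product, and it is positive definite because
\[
\m x^\top\m A\m x=\sum_{\{i,j\}\in\mc E}\|\m x_i-\m x_j\|^2\ge\ip{\m x}{\m x}.
\]
Put $\m\gamma=\m p-\hat{\m p}\in X$ and $D=d/dt$. The input $\bar{\m u}$ cancels in $\ddot{\m z}$, and $\m u$ cancels in $\ddot{\m\gamma}$. Since $\bar{\m p}-\hat{\m p}=\m\gamma-\m z$, what remains is
\begin{align*}
(D^2+k_2D+k_1)\m z&=(k_2D+k_1)\m\gamma,\\
(D^2+k_6\m AD+k_3\m A)\m\gamma&=\m 0.
\end{align*}
This is a homogeneous linear system with constant coefficients, so its solutions are smooth. In an eigenbasis of $\m A$, a coordinate $\zeta$ of $\m z$ with eigenvalue $\mu>0$ satisfies
\[
(D^2+k_6\mu D+k_3\mu)(D^2+k_2D+k_1)\zeta=0.
\]
Both quadratics have positive coefficients, so all their roots have negative real part. Hence $\zeta$ and $\dot\zeta$ decay exponentially.
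\end{proof}

\section{Examples}
Take a triangle in $\mathbb R^2$ with all three edges, which is infinitesimally bearing rigid. Two leaders rest at $\m p_1=[1,0]^\top$ and $\m p_2=[0,1]^\top$, and the follower's target is $\m p_3^*=\m 0$.

First apply \eqref{u1}--\eqref{s1} with $\m v_3(0)=-k_1\m p_3(0)\ne\m 0$. Then $r(0)=0$, so $\m p_3(t)=\exp(-k_1t)\m p_3(0)$ for all $t\ge0$. The rate in Theorem \ref{t1} is therefore exact. In particular, the positions need not converge in finite time. Finite-time convergence is asserted in the proof of \cite[Theorem 1]{VT}, but it is not part of that theorem's statement.

Next apply \eqref{u2}--\eqref{est} with the measured differences added, as printed in \cite{VT}. Let $\m p_3=[1,1]^\top$ and $\hat{\m p}_3=\bar{\m p}_3=\m 0$, with all velocities zero. Then $\bar{\m s}_3=\m 0$, so $\sign(0)=0$ gives $\bar{\m u}_3=\m u_3=\m 0$. Moreover,
\[
\sum_{j=1}^2(\hat{\m p}_j-\hat{\m p}_3+\m p_j-\m p_3)=2(\m p_1+\m p_2-\m p_3)=\m 0.
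\]
For every choice of gains, this is an equilibrium with $\m p_3\ne\m p_3^*$. The printed estimator therefore has to be corrected.

\section{Conclusions}
We reproved the two tracking theorems of \cite{VT} under their rigidity, boundedness and gain assumptions, after correcting the estimator in the second. The first theorem reduces to the two inequalities \eqref{two}, both read off from \eqref{key}. The second follows from the first and from the signs of the coefficients of two quadratics.

\end{document}
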